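# A Sharp Order Barrier for General Linear Discretizations of an Oscillator under Dry Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the oscillator $\ddot x+A(\dot x)+\partial g(x)\ni0$, where $g$ is convex and the maximal monotone operator $A$ satisfies the dry friction condition $0\in\operatorname{int}A(0)$. Cabot proved that its implicit Euler discretization converges strongly, whatever the step. We show that no general linear method of order two or more, used with a constant step, has this property. More precisely, suppose that a consistent scheme with $s$ evaluations of $\partial g$ per step converges for every dry friction and every $\mu$-strongly convex potential with $L$-Lipschitz gradient. Then its first-order error coefficient $\delta$ satisfies
$$\delta\ \ge\ \frac1{2s}\,\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},$$
and this value is attained. Below it, for every small step and every sublinear friction in the plane, some potential of the class produces exponentially growing iterates. We also construct a single smooth strongly convex potential on the line for which every second-order scheme of this type, with every small enough step and every sublinear friction, has nonconstant periodic orbits. As an application, we find the exact convergence region of Newmark's method with friction evaluated at the mean velocity.

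*Mathematics Subject Classification.* 65L20, 65K10, 70F40.

*Key words and phrases.* Dry friction, inertial proximal algorithm, general linear method, order barrier, numerical damping.

## 1. Introduction

Following the work of Adly-Attouch-Cabot [3] on oscillators with dry friction, Cabot [8] studied a discrete version of the differential inclusion
$$\ddot x(t)+A(\dot x(t))+\partial g(x(t))\ni0\tag{1}$$
in a Hilbert space $H$. Here $g$ is a closed convex potential, bounded from below. The friction $A$ is maximal monotone, with $\operatorname{dom}A=H$ and $0\in\operatorname{int}A(0)$. For a constant step $\lambda>0$, Cabot's algorithm reads
$$(\mathcal A)\qquad (x_{n+2}-2x_{n+1}+x_n)/\lambda^2+A\big((x_{n+2}-x_{n+1})/\lambda\big)+\partial g(x_{n+2})\ni0 .$$
By [8, Theorem 4.1], when $\operatorname{dom}g$ has nonempty interior, the iterates have finite length and converge strongly to an equilibrium of (1); see also [4]. This holds for every step, however weak the friction, and no viscous damping is needed.

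Algorithm $(\mathcal A)$ is only first-order accurate, and its error acts as an artificial damping. It is therefore natural to ask: *can a more accurate scheme have the same convergence property, and how much artificial damping is unavoidable?* One may expect a positive answer, since there are Runge-Kutta methods of every order that are unconditionally contractive for first-order monotone systems [12].

We answer the question for general linear methods with constant step. This class contains the explicit and implicit Runge-Kutta, Nyström, multistep and Newmark methods. Applied to $\ddot x+x=0$, a consistent method has two principal amplification factors
$$\exp\big(\pm i\lambda-\tfrac\delta2\lambda^2+O(\lambda^3)\big).$$
We call $\delta$ its *numerical damping*. Methods of order at least two have $\delta=0$, while $(\mathcal A)$ has $\delta=1$.

Our main result (Theorem 4.1) concerns schemes with $s$ evaluations of $\partial g$ per step. Among those that converge for all steps, all dry frictions and all potentials with curvature between $\mu$ and $L$, the least numerical damping is exactly
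$$\frac q{2s},\qquad\text{where}\quad q:=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.\tag{2}$$
For general convex potentials it is $1/(2s)$. Thus second order is impossible. With one evaluation per step, the damping of $(\mathcal A)$ can be halved, but not reduced further.

Taking small steps does not remove the obstruction. If $\delta<q/(2s)$, then for every small step and every sublinear friction in the plane, such as Coulomb's, there is a potential for which some iterates grow exponentially (Theorem 3.1). Second-order schemes already fail on the line, where one potential, as close to harmonic as desired, gives all of them periodic orbits (Theorem 3.2). For Newmark's method with friction at the mean velocity, the classical linear stability condition $2\beta\ge\gamma\ge1/2$ (see [13]) becomes $2\beta\ge\gamma\ge\sqrt L/(\sqrt L+\sqrt\mu)$ (Corollary 4.1).

Let us compare these results with earlier work. The dry friction algorithms of [1, 2] include a viscous damping, which is absent from our counterexamples. The first-order barriers of Bolley-Crouzeix [6] and Spijker [16] concern positivity and contractivity in general norms, and come from large steps. The energy stability of Newmark's method studied in [5] refers to a suitably defined discrete energy, whereas we ask for convergence of the iterates.

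The closest constructions are those of Seiler-Carrasco [15], for a linear system in feedback with one scalar nonlinearity, and of Goujaud-Taylor-Dieuleveut [11], for the heavy ball method. Both obtain cycles by fitting a nonlinearity to a rotating solution, and we borrow this idea. In particular, for $s=1$, the frictionless cycle in step (i) of the proof of Theorem 3.2 is essentially that of [15]. Tupper [18] also uses the fact that an integrator sees only finitely many points. What we add is the treatment of any number of coupled stages with the sharp constant (2), exponential growth, the presence of friction, and a potential that depends neither on the scheme nor on the step.

Section 2 defines the schemes and their numerical damping. Section 3 contains the two divergence results. In Section 4 we construct optimal schemes and deduce the main result.

## 2. Linear schemes. Preliminary results

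Throughout, $H$ is a real Hilbert space. A *friction law* is a maximal monotone operator $A:H\rightrightarrows H$ with $\operatorname{dom}A=H$. Such an operator is locally bounded, has closed convex values, and its graph is sequentially strong-weak closed [7]. We call $A$ *dry* if $0\in\operatorname{int}A(0)$. We call it *sublinear* if there are $C>0$ and $\nu\in[0,1[$ such that
$$|u|\le C(1+|d|^\nu)\qquad\text{for all }d\in H,\ u\in A(d).$$
The Coulomb friction $\alpha\,\partial|\cdot|$, with $\alpha>0$, is both dry and sublinear.

For $0<\mu<L<\infty$, let $\mathcal F_{\mu,L}(H)$ be the set of differentiable functions $g$ such that $g-\frac\mu2|\cdot|^2$ and $\frac L2|\cdot|^2-g$ are convex. We write $\mathcal F_{0,\infty}(H)$ for the set of proper closed convex functions bounded from below, and put $q=1$ in this case.

**Lemma 2.1.** *Let $0<\mu<L<\infty$. For two triples $(x,G,v)$ and $(x',G',v')$ in $H\times\mathbb R\times H$, put $\Delta x=x'-x$ and $\Delta v=v'-v$, and consider the inequality*
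$$\Big|G'-G-\tfrac12\langle v+v',\Delta x\rangle\Big|\le\frac{\langle\Delta v-\mu\Delta x,\ L\Delta x-\Delta v\rangle}{2(L-\mu)}.\tag{3}$$
*(i) If $g\in\mathcal F_{\mu,L}(H)$, any two triples of the form $(x,g(x),\nabla g(x))$ satisfy (3).*

*(ii) If $H=\mathbb R^2$ and a countable family of triples satisfies (3) pairwise, then all of them have this form for one and the same $g\in\mathcal F_{\mu,L}(\mathbb R^2)$.*

*Proof.* For finite families in finite dimension, this equivalence is the interpolation theorem of Taylor-Hendrickx-Glineur [17], with the two inequalities for a pair written as one. Assertion (i) follows by restricting $g$ to the span of $x,x',v,v'$. For (ii), interpolate larger and larger finite subfamilies. The interpolants have $L$-Lipschitz gradients and share their value and gradient at one point, so the Arzelà-Ascoli theorem gives a limit $g$. □

We now describe the general linear methods (see [12]) for (1).

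**Definition 2.1.** *A linear scheme with $s$ stages is a system of relations*
$$\begin{aligned}
y_{n+1}&=My_n-\lambda^2(Pv_n+P'u_n),\\
X_n&=Uy_n-\lambda^2(Qv_n+Q'u_n),\\
\lambda W_n&=U'y_n-\lambda^2(Tv_n+T'u_n),
\end{aligned}\tag{4}$$
*where the matrices are real and fixed, $y_n\in H^m$, $X_n,v_n\in H^s$ and $W_n,u_n\in H^\ell$. A trajectory is a solution of (4), for $n\ge0$, whose components satisfy*
$$v_n^j\in\partial g(X_n^j)\quad(1\le j\le s),\qquad u_n^j\in A(W_n^j)\quad(1\le j\le\ell).$$
*Put $\mathbf 1=(1,\dots,1)\in\mathbb R^s$. The scheme is consistent if $1$ is an eigenvalue of $M$ of algebraic multiplicity two and there are $e_0,e_1,e_2\in\mathbb R^m$ with*
$$Me_0=e_0,\quad Me_1=e_1+e_0,\quad Me_2+P\mathbf 1=e_2+e_1+\tfrac12e_0,\quad Ue_0=\mathbf 1.\tag{5}$$

The state $y_n$ stores positions, velocities multiplied by $\lambda$, and forces multiplied by $\lambda^2$. The points $X_n^j$ and $W_n^j$ are the positions and velocities at which $\partial g$ and $A$ are evaluated, explicitly or implicitly. Conditions (5) express that the scheme reproduces rest, uniform motion, and the uniformly accelerated motion $\frac{n^2}2e_0+ne_1+e_2$. Nothing is assumed about the discretization of the friction.

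When $u_n=0$ and $\lambda^2v_n=zX_n$ with $z\in\mathbb C$, relations (4) give $y_{n+1}=S(z)y_n$, where
$$S(z):=M-zP(I+zQ)^{-1}U.$$

**Proposition 2.1.** *For a consistent scheme, there are functions $z(\sigma)\in\mathbb C$, $y(\sigma)\in\mathbb C^m$ and $\xi(\sigma)\in\mathbb C^s$, analytic near $\sigma=0$ and with real Taylor coefficients, such that*
$$S(z)y=e^\sigma y,\qquad \xi=(I+zQ)^{-1}Uy,$$
*and, for some real numbers $\delta,c_1,\dots,c_s$,*
$$z(\sigma)=-\sigma^2+\delta\sigma^3+O(\sigma^4),\qquad \xi_j(\sigma)=1+c_j\sigma+O(\sigma^2).\tag{6}$$

*Proof.* Let $F$ be the complexification of a complement of $\mathbb Re_0$ in $\mathbb R^m$. We look for $y=e_0+\sigma e_1+\sigma^2f$ and $z=-\sigma^2a$, with $f\in e_2+F$ and $a\in\mathbb C$. After division by $\sigma^2$, the eigenvalue equation becomes
$$\frac{1+\sigma-e^\sigma}{\sigma^2}e_0+\frac{1-e^\sigma}\sigma e_1+(M-e^\sigma I)f+aP(I-\sigma^2aQ)^{-1}Uy=0.$$
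At $\sigma=0$ it reads $(M-I)f+aP\mathbf 1=e_1+\frac12e_0$, which holds for $(f,a)=(e_2,1)$.

The generalized eigenspace of $M$ for the eigenvalue $1$ is spanned by $e_0$ and $e_1$. Hence $\ker(M-I)=\mathbb Ce_0$, and the range of $M-I$ contains $e_0$ but not $e_1$. By (5), it does not contain $P\mathbf 1$. So the map $(f,a)\mapsto(M-I)f+aP\mathbf 1$ is an isomorphism from $F\times\mathbb C$ onto $\mathbb C^m$. The analytic implicit function theorem now gives the result, with real coefficients since the data are real. □

For small $z\neq0$, the equation $z(\sigma)=z$ has two distinct small roots $\sigma_\pm\ne0$. The numbers $e^{\sigma_\pm}$ are the two eigenvalues of $S(z)$ close to $1$. When $z=\omega^2$, formula (6) gives
$$\sigma_\pm=\pm i\omega-\tfrac\delta2\omega^2+O(\omega^3).\tag{7}$$
Thus $\delta$ depends only on the scheme; it is the numerical damping of the introduction. A method of order at least two reproduces $e^{\pm i\omega}$ up to $O(\omega^3)$, and therefore has $\delta=0$.

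The following examples are consistent and have one stage. In each of them, $z(\sigma)$ is found by taking $A=0$, $x_n=e^{\sigma n}$ and $\lambda^2\nabla g(x)=zx$.

**Example 2.1.** For $(\mathcal A)$ we find $z=-(1-e^{-\sigma})^2$, so $\delta=1$. If the gradient is instead evaluated at $x_{n+1}+b(x_{n+1}-x_n)$, then $\delta=b$.

**Example 2.2.** Put $d_n=(x_n-x_{n-1})/\lambda$ and consider
$$(\mathcal A_\gamma)\qquad \frac{3d_{n+1}-4d_n+d_{n-1}}{2\lambda}+A(d_{n+1})+\gamma v_{n+1}+(1-\gamma)v_n\ni0,\qquad v_n\in\partial g(x_n).$$
With the state $(x_n,\lambda d_n,\lambda d_{n-1},\lambda^2v_n)$ and the stage $x_{n+1}$, the eigenvalues of $M$ are $1,1,\frac13,0$. We have
$$\tfrac12(3-4e^{-\sigma}+e^{-2\sigma})(1-e^{-\sigma})+z\big(\gamma+(1-\gamma)e^{-\sigma}\big)=0,$$
whence $\delta=\gamma-\frac12$.

**Example 2.3.** Newmark's method [14], with friction evaluated at the mean velocity $\bar p_n=(p_n+p_{n+1})/2$, is
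$$(\mathcal N_{\beta,\gamma})\qquad\begin{cases}
p_{n+1}=p_n-\lambda\big(u_n+\gamma v_{n+1}+(1-\gamma)v_n\big),\\
x_{n+1}=x_n+\lambda p_n-\lambda^2\big(\frac12u_n+\beta v_{n+1}+(\frac12-\beta)v_n\big),
\end{cases}$$
where $u_n\in A(\bar p_n)$ and $v_n=\nabla g(x_n)$. With the state $(x_n,\lambda p_n,\lambda^2v_n)$ and the stage $x_{n+1}$, the eigenvalues of $S(z)$ are $0$ and the roots $\zeta$ of
$$(\zeta-1)^2+z\big[\beta\zeta^2+(\tfrac12+\gamma-2\beta)\zeta+\tfrac12-\gamma+\beta\big].\tag{8}$$
Again $\delta=\gamma-\frac12$.

## 3. Divergence results under $\delta<q/(2s)$

In this section $0<\mu<L<\infty$, and all schemes are consistent linear schemes. We put $k_0:=\sqrt{\mu L}$, so that
$$\frac{(k_0-\mu)(L-k_0)}{L-\mu}=k_0\,q.\tag{9}$$

### 3.1. Exponential growth in the plane

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle iX,X'\rangle=\det(X,X')$. The field $X\mapsto(k-i\varepsilon)X$ is not a gradient when $\varepsilon\ne0$, and it can feed energy into a rotating motion. We will show that it nevertheless agrees with the gradient of a convex function at every point where the scheme evaluates it.

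The first lemma says that a sublinear friction cannot stop a growing mode.

**Lemma 3.1.** *Fix $\lambda>0$ and $z\in\mathbb C$ with $I+zQ$ invertible. Assume that $S(z)y=\zeta y$ with $|\zeta|>1$, and put $\xi=(I+zQ)^{-1}Uy$. Let $A$ be a sublinear friction law on $\mathbb C$, and let $\tau>0$. Then there are $R\ge1$ and a solution of (4) such that, for all $n$ and $j$,*
$$\lambda^2v_n=zX_n,\qquad u_n^j\in A(W_n^j),\qquad |X_n^j-R\zeta^n\xi_j|\le\tau R|\zeta|^n.$$

*Proof.* Write $S=S(z)$. Once $v_n$ is eliminated, (4) takes the form $y_{n+1}=Sy_n+\Gamma u_n$ for a fixed matrix $\Gamma$, and $X_n,W_n$ are linear functions of $(y_n,u_n)$.

Choose $r\in\,]|\zeta|^\nu,|\zeta|[$ that is not the modulus of an eigenvalue of $S$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus smaller and larger than $r$. For $\tau'\in\,]0,1]$ and $R\ge1$, let $K$ be the set of sequences $u$ with $|u_n^j|\le\tau'Rr^n$. This set is convex and compact for the product topology. For $u\in K$, define
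$$y_n=R\zeta^ny+\sum_{k=0}^{n-1}S^{n-1-k}\Pi_-\Gamma u_k-\sum_{k\ge n}S^{n-1-k}\Pi_+\Gamma u_k ,$$
where negative powers of $S$ are taken on the range of $\Pi_+$.

The series converge uniformly on $K$, and $(y_n)$ solves the recurrence. Both sums are bounded by $C\tau'Rr^n$, with $C$ independent of $n,R,\tau'$ and $u$. After enlarging $C$, we get
$$|X_n^j-R\zeta^n\xi_j|\le C\tau'Rr^n,\qquad |W_n^j|\le CR|\zeta|^n.$$
Fix $\tau'$ with $C\tau'\le\tau$. By sublinearity, every element of $A(W_n^j)$ has norm at most $C'R^\nu r^n$, which is at most $\tau'Rr^n$ when $R$ is large.

The set-valued map $u\mapsto\prod_{n,j}A(W_n^j)$ then sends $K$ into $K$. It has a closed graph and nonempty convex values. By the Kakutani-Fan-Glicksberg theorem [9], such a map of a compact convex subset of a locally convex space has a fixed point. This fixed point is the required solution. □

The next lemma is where the number of stages enters.

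**Lemma 3.2.** *Fix $c_1,\dots,c_s\in\mathbb R$ and $\eta,C_0>0$. There are $N_0$ and $C_1$ with the following property. Let $N\ge N_0$ be an integer, $\theta=2\pi/N$, $R>0$ and $Z(t)=Re^{(\eta\theta^2+i\theta)t}$. Assume that the set $\mathcal X=\{X_n^j:n\ge0,\ 1\le j\le s\}\subset\mathbb C$ satisfies*
$$|X_n^j-Z(n+c_j)|\le C_0\theta^2\,|Z(n+c_j)|.\tag{10}$$
*Then there is $w:\mathcal X\to\mathbb R$ such that, for all $X,X'\in\mathcal X$,*
$$|w(X')-w(X)+\det(X,X')|\le\Big(\frac s\theta+C_1\Big)|X'-X|^2.\tag{11}$$

*Proof.* Below, $N$ is large, and $c,C$ denote positive constants depending only on $c_1,\dots,c_s,\eta,C_0$. Wherever $w$ is defined, put
$$\Omega(Y,Y')=w(Y')-w(Y)+\det(Y,Y').$$
This expression is antisymmetric and satisfies
$$\Omega(Y,Y'')=\Omega(Y,Y')+\Omega(Y',Y'')-\det(Y'-Y,Y''-Y').\tag{12}$$
We first define $w$ at points of the spiral $Z$, and then extend it to $\mathcal X$.

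(i) Let $\mathcal T=\{c_1,\dots,c_s\}+\mathbb Z$. Over one period, $\mathcal T$ has at most $s$ gaps, of total length $1$. So the sum $\Sigma$ of their squares is at least $1/s$. Define $\psi:\mathcal T\to\mathbb R$ by $\psi(c_1)=0$ and $\psi(t')-\psi(t)=(t'-t)^2/\Sigma$ for consecutive points $t<t'$. Then $\psi$ is increasing and $\psi(t+1)=\psi(t)+1$. Moreover,
$$|\psi(t')-\psi(t)|\le\min\{s|t'-t|^2,\ |t'-t|+1\}\qquad(t,t'\in\mathcal T).\tag{13}$$
The function $h(t)=\psi(t)-t$ is $1$-periodic, hence bounded.

Take $t\ne t'$ in $\mathcal T$. Write $Z=Z(t)$, $Z'=Z(t')$, $r=|Z|$, $r'=|Z'|$ and $D=|Z'-Z|$. Choose $a$ with $|a|\le N/2$ and $t'-t-a\in N\mathbb Z$. Then $t+a\in\mathcal T$ and
$$D^2=(r'-r)^2+4rr'\sin^2(\theta a/2).\tag{14}$$
We claim that
$$D\ge c\,\theta\max(r,r').\tag{15}$$
If $a=0$, then $\min(r,r')\le e^{-2\pi\eta\theta}\max(r,r')$, and the first term of (14) gives (15). This term also suffices if $\min(r,r')\le\frac12\max(r,r')$. In the remaining case, $|a|$ is at least the smallest gap of $\mathcal T$, and the second term gives (15).

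In particular the points $Z(t)$, $t\in\mathcal T$, are distinct. We set $w(Z(t))=\theta\,|Z(t)|^2h(t)$. Since $h(t')=h(t+a)$ and $\det(Z,Z')=rr'\sin\theta a$, we obtain
$$\Omega(Z,Z')=\theta(r'-r)\big(r'h(t')+rh(t)\big)+rr'(\sin\theta a-\theta a)+\theta rr'\big(\psi(t+a)-\psi(t)\big).$$
The first term is bounded by $CD^2$, by (14) and (15). So is the second, because $|\sin x-x|\le C\sin^2(x/2)$ on $[-\pi,\pi]$. For the third, we use
$$\theta^2|\psi(t+a)-\psi(t)|\le s(1+C\theta^2)\cdot4\sin^2(\theta a/2).$$
When $|a|\le4$, this follows from the first bound in (13). When $4\le|a|\le N/2$, it follows from the second, since
$$\theta^2(|a|+1)\le\tfrac5{16}(\theta a)^2\le\tfrac{5\pi^2}{64}\cdot4\sin^2(\theta a/2)\qquad\text{and}\qquad 5\pi^2<64.$$
Altogether,
$$|\Omega(Z,Z')|\le(s/\theta+C)D^2.\tag{16}$$

(ii) For $t\in\mathcal T$, call $\{Z(t)\}\cup\{X_n^j:n+c_j=t\}$ the *cluster* of $t$. Each cluster has at most $s+1$ points. By (10) and (15), different clusters are disjoint.

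In each cluster, choose a spanning tree of minimal total length. Extend $w$ from $Z(t)$ to the cluster by requiring $\Omega=0$ along each edge. The tree path between two points $Y,Y'$ of the cluster has at most $s$ edges. By minimality, none of them is longer than $|Y'-Y|$. Repeated use of (12) gives
$$|\Omega(Y,Y')|\le s^2|Y'-Y|^2.\tag{17}$$
This proves (11) within a cluster.

(iii) Let $X,X'$ belong to the clusters of $t\ne t'$. By (10) and (15), both $|X-Z|$ and $|X'-Z'|$ are at most $C\theta D$. From (12),
$$\Omega(X,X')=\Omega(X,Z)+\Omega(Z,Z')+\Omega(Z',X')-\det(Z-X,Z'-Z)-\det(Z'-X,X'-Z').$$
So (16) and (17) yield $|\Omega(X,X')|\le(s/\theta+C)D^2$. Since $|X'-X|\ge(1-C\theta)D$, inequality (11) follows. □

**Theorem 3.1.** *Consider a consistent linear scheme with $s$ stages and $\delta<q/(2s)$. There is $\lambda_0>0$ with the following property. For every $\lambda\in\,]0,\lambda_0]$ and every sublinear friction law $A$ on $\mathbb R^2$, there are $g\in\mathcal F_{\mu,L}(\mathbb R^2)$, a trajectory, and constants $c,\rho>0$ such that*
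$$|X_n^j|\ge c\,e^{\rho n}\qquad\text{for all }n\text{ and }j.$$

*Proof.* Choose $\eta>0$ with $|\delta+2\eta|<q/(2s)$. For small $\lambda$, put
$$N=\big\lceil2\pi/(\lambda\sqrt{k_0})\big\rceil,\qquad\theta=2\pi/N,\qquad\sigma=\eta\theta^2+i\theta .$$
By (6), $z(\sigma)=\theta^2-i(\delta+2\eta)\theta^3+O(\theta^4)$. Write $z(\sigma)=\lambda^2(k-i\varepsilon)$ with $k,\varepsilon$ real. Then, as $\lambda\to0$,
$$k\to k_0,\qquad\varepsilon/\theta\to k_0(\delta+2\eta).\tag{18}$$

Apply Lemma 3.1 with $\zeta=e^\sigma$ and $\tau=\theta^2$. It gives a solution of (4) with $u_n^j\in A(W_n^j)$ and $v_n^j=(k-i\varepsilon)X_n^j$. Since $\xi_j(\sigma)=e^{c_j\sigma}+O(\theta^2)$, the points $X_n^j$ satisfy (10) with a constant $C_0$ independent of $\lambda$ and $A$. In particular, they grow exponentially, with $\rho=\eta\theta^2$.

It remains to find $g$. Take $w$ from Lemma 3.2, and associate with each $X\in\mathcal X$ the triple
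$$\big(X,\ \tfrac k2|X|^2+\varepsilon w(X),\ (k-i\varepsilon)X\big).$$
For two such triples, the left side of (3) equals $|\varepsilon|\,|w(X')-w(X)+\det(X,X')|$. The right side equals
$$\frac{(k-\mu)(L-k)-\varepsilon^2}{2(L-\mu)}\,|X'-X|^2 .$$
By (11), inequality (3) therefore holds as soon as
$$|\varepsilon|\Big(\frac s\theta+C_1\Big)\le\frac{(k-\mu)(L-k)-\varepsilon^2}{2(L-\mu)}.$$
By (18) and (9), the two sides tend to $k_0s|\delta+2\eta|$ and $k_0q/2$ respectively. The first limit is strictly smaller. Hence the inequality holds for all $\lambda\le\lambda_0$, with $\lambda_0$ independent of $A$.

Lemma 2.1 (ii) now provides $g\in\mathcal F_{\mu,L}(\mathbb R^2)$ with $\nabla g(X_n^j)=v_n^j$ for all $n,j$. Our solution of (4) is a trajectory for this potential. □

### 3.2. Perpetual motion on the line

The potential in Theorem 3.1 depends on the scheme, the step and the friction. For periodic orbits on the line, one potential is enough. It is obtained by placing all possible profiles at widely separated scales.

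**Lemma 3.3.** *There is $g\in\mathcal C^\infty(\mathbb R)$ with $\mu\le g''\le L$ that has the following property. Let $f:\mathbb R\to\mathbb R$ satisfy $f(0)=0$ and have all its difference quotients in $[\mu,L]$. Then $g'(R\,\cdot)/R\to f$ locally uniformly along some sequence $R\to+\infty$.*

*Proof.* The set of measurable functions $\mathbb R\to[\mu,L]$ is separable in $L^1_{\rm loc}$. It has a countable dense subset made of smooth functions equal to $k_0$ outside a compact subset of $\mathbb R\setminus\{0\}$. Let $(\varphi_j)_{j\ge1}$ list this subset, each member occurring infinitely often.

Choose $a_j\ge j+1$ such that $\varphi_j-k_0$ is supported in $\{1/a_j<|x|<a_j\}$. Then choose $R_1=1$ and $R_{j+1}>a_ja_{j+1}R_j$. Define $g$ by $g(0)=g'(0)=0$ and
$$g''(x)=k_0+\sum_j\big(\varphi_j(x/R_j)-k_0\big).$$
The sum is locally finite and its terms have disjoint supports, so $g$ is smooth and $\mu\le g''\le L$. Moreover $g''(R_jx)=\varphi_j(x)$ for $1/a_j\le|x|\le a_j$.

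Take a subsequence along which $\varphi_j\to f'$ in $L^1_{\rm loc}$. Along it, $g''(R_j\,\cdot)\to f'$ in $L^1_{\rm loc}$ as well. It remains to integrate from $0$. □

**Theorem 3.2.** *Let $g$ be the potential of Lemma 3.3. Consider a consistent linear scheme such that either $\delta=0$, or $s=1$ and $|\delta|<q/2$. There is $\lambda_0>0$ such that, for every $\lambda\in\,]0,\lambda_0]$ and every sublinear friction law $A$ on $\mathbb R$, the scheme has periodic trajectories with arbitrarily large amplitude $\max_nX_n^1-\min_nX_n^1$.*

*Proof.* Let $N^*$ be the product of the orders of those eigenvalues of $M$ that are roots of unity. Let $N$ be the least integer with $N\ge2\pi/(\lambda\sqrt{k_0})$ and $N\equiv1\pmod{N^*}$. Then $1$ is the only $N$-th root of unity in the spectrum of $M$.

Put $\theta=2\pi/N$, apply Proposition 2.1 with $\sigma=i\theta$, and write $z(i\theta)=\lambda^2(k-i\varepsilon)$. As $\lambda\to0$, we have $k\to k_0$ and $\varepsilon/\theta\to k_0\delta$. If $\delta=0$, then $\varepsilon=O(\theta^3)$, because $z(\sigma)$ has real Taylor coefficients.

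(i) *A frictionless cycle.* For $\phi\in\mathbb R$, put $Y_n^j=e^{i(\phi+n\theta)}\xi_j$. Since the matrices in (4) are real, the $N$-periodic sequences
$$\bar y_n=\operatorname{Re}\big(e^{i(\phi+n\theta)}y\big),\qquad\bar X_n^j=\operatorname{Re}Y_n^j,\qquad\bar v_n^j=\operatorname{Re}\big((k-i\varepsilon)Y_n^j\big)$$
define a solution of (4) with $u=0$.

If the chord joining two distinct points $Y_n^j$ has direction $\chi\in\mathbb R/\pi\mathbb Z$, the corresponding quotient $\Delta\bar v/\Delta\bar X$ equals $k+\varepsilon\tan\chi$. Call $\chi$ *bad* if this quotient is undefined or lies outside $]\mu,L[$. By (9), the bad directions form an arc of length
$$\arctan\frac{|\varepsilon|}{L-k}+\arctan\frac{|\varepsilon|}{k-\mu}\le(1+o(1))\frac{|\varepsilon|}{k_0q}.$$
Changing $\phi$ rotates all the chords. We estimate the measure of the set of $\phi\in\mathbb R/\pi\mathbb Z$ for which some chord is bad.

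If $\delta=0$, there are at most $(sN)^2$ chords, so this measure is $O(N^2\theta^3)=O(\theta)$. If $s=1$, the points are the vertices of a regular $N$-gon, whose chords have only $N$ directions. The measure is then at most $2\pi|\delta|/q+o(1)$.

In both cases the measure is less than $\pi$ for $\lambda\le\lambda_0$. Fix such a $\lambda$, and fix $\phi$ with no bad chord. The finite set of pairs $(\bar X_n^j,\bar v_n^j)$ is then a graph, with all difference quotients in $]\mu,L[$. The sequence $(\bar X_n^1)$ has positive amplitude, since $\xi_1\ne0$ and $N\ge3$ when $\lambda_0$ is small.

(ii) *Making the cycle nondegenerate.* The rational function $z\mapsto\det(S(z)^N-I)$ is not identically zero. Indeed, for small $z\ne0$, two eigenvalues of $S(z)$ are close to $1$ but different from it. The others are close to eigenvalues of $M$ that are not $N$-th roots of unity. We can therefore choose $k'\in\,]\mu,L[$ such that $I+\lambda^2k'Q$ and $S(\lambda^2k')^N-I$ are invertible.

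For small $r>0$, there is a continuous piecewise affine function $f$, with slopes in $[\mu,L]$, such that
$$f(x)=\bar v_n^j+k'(x-\bar X_n^j)\qquad\text{whenever }|x-\bar X_n^j|\le r .$$
We take $r$ smaller than a quarter of the amplitude of $(\bar X_n^1)$. The function $f$ has a zero $x^*$. By (5), we may replace $\bar y_n,\bar X_n,f$ by $\bar y_n-x^*e_0$, $\bar X_n-x^*\mathbf 1$, $f(\cdot+x^*)$. Hence we may assume that $f(0)=0$.

(iii) *Passing to $g$ and $A$.* Given $N$-periodic sequences $b_n\in\mathbb R^s$ and $u_n\in\mathbb R^\ell$, consider (4) with
$$v_n=\bar v_n+k'(X_n-\bar X_n)+b_n .$$
By the choice of $k'$, this system has a unique $N$-periodic solution. The solution is affine in $(b,u)$, and $X=\bar X$ when $(b,u)=0$.

Let $K$ be a closed cube centered at $0$, small enough that $|X_n^j-\bar X_n^j|\le r$ for all $(b,u)\in K$. On $K$ we have $v_n^j=f(X_n^j)+b_n^j$, and the $W_n^j$ are bounded. For $R>0$, associate with $(b,u)\in K$ the set of $N$-periodic $(\tilde b,\tilde u)$ such that
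$$\tilde b_n^j=R^{-1}g'(RX_n^j)-f(X_n^j),\qquad\tilde u_n^j\in R^{-1}A(RW_n^j).$$
By Lemma 3.3 and sublinearity, this map sends $K$ into $K$ for arbitrarily large values of $R$. It has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem.

At a fixed point, $Rv_n^j=g'(RX_n^j)$ and $Ru_n^j\in A(RW_n^j)$. Multiplying the solution of (4) by $R$ thus gives a periodic trajectory. Its amplitude is at least $R/2$ times that of $(\bar X_n^1)$. □

## 4. Strong convergence with the least numerical damping

In this section, either $0<\mu<L<\infty$ or $(\mu,L)=(0,\infty)$.

### 4.1. Energy decay

If $A$ is dry, then $A(0)$ contains a ball of radius $\alpha>0$ centered at $0$. As in [8, Lemma 4.1], monotonicity gives
$$\langle u,d\rangle\ge\alpha|d|\qquad\text{for all }u\in A(d).\tag{19}$$
The constant $q$, which came from a rotating motion in Section 3, now appears in a quadrature inequality.

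**Lemma 4.1.** *Let $g\in\mathcal F_{\mu,L}(H)$ and $\gamma\ge(1+q)/2$. If $v\in\partial g(x)$ and $v'\in\partial g(x')$, then*
$$g(x')-g(x)\le\langle\gamma v'+(1-\gamma)v,\ x'-x\rangle.$$

*Proof.* By monotonicity of $\partial g$, it suffices to treat $\gamma=(1+q)/2$. If $q=1$, this is the subgradient inequality. Otherwise we use $|\Delta v|^2+\mu L|\Delta x|^2\ge2\sqrt{\mu L}\,\langle\Delta v,\Delta x\rangle$. It shows that the right side of (3) is at most
$$\frac{L+\mu-2\sqrt{\mu L}}{2(L-\mu)}\langle\Delta v,\Delta x\rangle=\frac q2\langle\Delta v,\Delta x\rangle .$$
The conclusion follows from Lemma 2.1 (i). □

**Proposition 4.1.** *Let $A$ be a dry friction law, $g\in\mathcal F_{\mu,L}(H)$, $\lambda>0$ and $(1+q)/2\le\gamma\le1$. For all initial data $x_0,x_1,x_2$, algorithm $(\mathcal A_\gamma)$ defines a unique sequence $(x_n)$, and:*

*(i) $\sum|x_{n+1}-x_n|<\infty$, so $(x_n)$ converges strongly to some $x_\infty$.*

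*(ii) $0\in A(0)+\partial g(x_\infty)$.*

*(iii) Assume that $L<\infty$ or $\dim H<\infty$. If $0\notin\operatorname{bd}A(0)+\partial g(x_\infty)$, then $x_n=x_\infty$ for all large $n$.*

*Proof.* Since $\operatorname{dom}A=H$, the operator $A+\gamma\,\partial g(x_n+\lambda\,\cdot)$ is maximal monotone [7], and $d_{n+1}$ is given by one of its resolvents. The term $(1-\gamma)v_n$ is unambiguous, because either $g$ is differentiable or $\gamma=1$.

(i) We use the classical G-stability identity (see [12])
$$2\langle3a-4b+c,a\rangle=|a|^2+|2a-b|^2-|b|^2-|2b-c|^2+|a-2b+c|^2 .$$
For $n\ge3$, put
$$E_n=\tfrac14\big(|d_n|^2+|2d_n-d_{n-1}|^2\big)+g(x_n).$$
Take the scalar product of $(\mathcal A_\gamma)$ with $x_{n+1}-x_n=\lambda d_{n+1}$. The identity above, (19) and Lemma 4.1 give
$$E_{n+1}-E_n\le-\alpha|x_{n+1}-x_n|.\tag{20}$$
Since $E_n\ge\inf g$, assertion (i) follows by summation.

(ii) Let $u_n\in A(d_n)$ be the friction force selected by the algorithm. By (i), $d_n\to0$. Also $(1-\gamma)(v_{n+1}-v_n)\to0$, because either $\gamma=1$ or $\nabla g$ is continuous. Hence $u_n+v_n\to0$ strongly.

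The sequence $(u_n)$ is bounded. If $\bar u$ is a weak cluster point, graph closedness gives $\bar u\in A(0)$ and $-\bar u\in\partial g(x_\infty)$.

(iii) By monotonicity, $u_n\in\operatorname{int}A(0)$ forces $d_n=0$. Suppose that $d_n\ne0$ for infinitely many $n$. Under either assumption, $(u_n)$ is relatively compact for the strong topology. So it has a strong cluster point $\bar u\notin\operatorname{int}A(0)$. By the proof of (ii), $\bar u\in\operatorname{bd}A(0)$ and $-\bar u\in\partial g(x_\infty)$, a contradiction. □

**Remark 4.1.** In [8, Theorem 4.1 (iii)], the condition for finite convergence is $0\in\operatorname{int}(A(0)+\partial g(x_\infty))$. It agrees with ours when $g$ is differentiable. For nonsmooth $g$ it is not sufficient, even for $(\mathcal A)$. Indeed, add $\max(1-x,0)$ to the potential of [8, Example 4.3]. The iterates $1+(1+n)2^{-n}$ are unchanged, although now $A(0)+\partial g(1)=[-1,2]$.

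### 4.2. Main result

**Definition 4.1.** *A linear scheme is unconditionally convergent on $\mathcal F_{\mu,L}$ if the following holds for every Hilbert space $H$, every dry friction law $A$, every $g\in\mathcal F_{\mu,L}(H)$ and every $\lambda>0$. Each initial state gives rise to a trajectory, and along each trajectory the points $X_n^j$ converge strongly to some $x_\infty$ with $0\in A(0)+\partial g(x_\infty)$.*

**Theorem 4.1.** *Let $s\ge1$, and let $0<\mu<L<\infty$ or $(\mu,L)=(0,\infty)$.*

*(i) Every consistent linear scheme with $s$ stages that is unconditionally convergent on $\mathcal F_{\mu,L}$ satisfies $\delta\ge q/(2s)$. In particular, it is not of order two or more.*

*(ii) The bound is attained by the scheme made of $s$ substeps of $(\mathcal A_\gamma)$, each of length $\lambda/s$, with $\gamma=(1+q)/2$.*

*Proof.* (i) If $L<\infty$, apply Theorem 3.1 with the Coulomb friction. Now let $(\mu,L)=(0,\infty)$ and suppose that $\delta<1/(2s)$. Theorem 3.1 then applies to the subclass $\mathcal F_{1,L'}$ for $L'$ large enough, so the scheme is not unconditionally convergent.

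(ii) The composite scheme is linear and has $s$ stages. Its matrix $M$ is the $s$-th power of that of Example 2.2, with eigenvalues $1,1,3^{-s},0$. Conditions (5) hold with $e_0,e_1/s,e_2/s^2$. By (7), its numerical damping is $(\gamma-\frac12)/s=q/(2s)$. Its unconditional convergence follows from Proposition 4.1, applied after the first substep. □

The same threshold determines the convergence region of Newmark's method.

**Corollary 4.1.** *Let $0<\mu<L<\infty$, $\beta\ge0$ and $\gamma\in\mathbb R$. The scheme $(\mathcal N_{\beta,\gamma})$ is unconditionally convergent on $\mathcal F_{\mu,L}$ if and only if*
$$2\beta\ \ge\ \gamma\ \ge\ \frac{\sqrt L}{\sqrt L+\sqrt\mu}.$$

*Proof.* The last quantity equals $(1+q)/2$. Since $\delta=\gamma-\frac12$, the second inequality is necessary by Theorem 4.1.

Suppose that $2\beta<\gamma$. Take $g=\frac\mu2|\cdot|^2$ on $\mathbb R^2$ and $z=\lambda^2\mu$. The polynomial (8) has positive leading coefficient. Its value at $-1$ is $4+2z(2\beta-\gamma)$, which is negative for large $\lambda$. So it has a root $\zeta<-1$, and the frictionless scheme has the mode $x_n=\zeta^n$. Lemma 3.1 gives an unbounded trajectory under Coulomb friction. Hence the first inequality is also necessary.

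Conversely, assume both inequalities and put $b=\lambda^2(\beta-\gamma/2)\ge0$. Given the first equation of $(\mathcal N_{\beta,\gamma})$, the second is equivalent to
$$\lambda\bar p_n=x_{n+1}-x_n+b(v_{n+1}-v_n).\tag{21}$$
Thus $v_{n+1}=\nabla g\circ(I+b\nabla g)^{-1}(x_n+bv_n+\lambda\bar p_n)$ is a monotone Lipschitz function of $\bar p_n$. Since $p_{n+1}-p_n=2(\bar p_n-p_n)$, the first equation is a strongly monotone inclusion in $\bar p_n$, governed by a maximal monotone operator. It has a unique solution.

Put $E_n=\frac12|p_n|^2+g(x_n)+\frac b2|v_n|^2$ for $n\ge1$. We have
$$\langle\gamma v_{n+1}+(1-\gamma)v_n,\ v_{n+1}-v_n\rangle=\tfrac12|v_{n+1}|^2-\tfrac12|v_n|^2+(\gamma-\tfrac12)|v_{n+1}-v_n|^2 .$$
Take the scalar product of the first equation with $\bar p_n$. This identity, (21), (19) and Lemma 4.1 give
$$E_{n+1}-E_n\le-\alpha\lambda|\bar p_n|.$$
By (21) and monotonicity, $|x_{n+1}-x_n|\le\lambda|\bar p_n|$. So $(x_n)$ has finite length, converges to some $x_\infty$, and $\bar p_n\to0$.

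Finally, $p_{n+2}-p_n=2(\bar p_{n+1}-\bar p_n)\to0$, whence $(u_n+u_{n+1})/2\to-\nabla g(x_\infty)$. The sequence $(u_n)$ is bounded, and its weak cluster points lie in the convex set $A(0)$. Therefore $-\nabla g(x_\infty)\in A(0)$. □

**Example 4.1.** The trapezoidal rule $(\beta,\gamma)=(\frac14,\frac12)$ conserves the energy of every frictionless linear oscillator. Now take $\mu=1$ and $L=1.01$. Theorem 3.2 gives one smooth spring, with stiffness varying by at most one percent, for which this rule has nonconstant periodic orbits under every Coulomb friction and every small enough step. The same spring gives such orbits for the Störmer-Verlet method, for BDF2, and for the Gauss and Radau methods of order at least two. Yet every solution of (1) with this spring and friction has finite length.

**Example 4.2.** If the stiffness varies by a factor $4$, Corollary 4.1 requires $\gamma\ge2/3$. If it varies by a factor $100$, it requires $\gamma\ge10/11$.

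**Further remarks and open questions**

The sublinearity assumption cannot be dropped from Theorems 3.1 and 3.2. The right side of (3) is at most $(L-\mu)|\Delta x|^2/8$. Hence, if $A=A_0+bI$ with $A_0$ dry and $b\ge\lambda(L-\mu)/8$, inequality (20) holds for $(\mathcal A_{1/2})$, which has $\delta=0$. A physical viscosity can thus replace the numerical damping, at the price of a restriction on the step.

Our counterexamples have large amplitude, depending on $\lambda$. For Coulomb friction, a rescaling turns this into unit amplitude and a small friction coefficient. They do not contradict convergence of a scheme on bounded time intervals, for fixed data, as $\lambda\to0$.

Schemes that use values of $g$, such as the discrete gradient methods of [10], are outside Definition 2.1, as are adaptive and randomized schemes. Finally, the lower bound $q/(2s)$ is proved in the plane. We do not know the optimal constant on the line when $s\ge2$.
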